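# Dimension-Free Acceleration Requires a Full-Size Optimizer State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-efficient optimizers replace the momentum by a low-rank, sparse or sketched summary, in the hope that the compression ratio can be kept out of the convergence guarantee. We prove that it cannot be kept out of the optimal stochastic guarantee. Write $\kappa=LR^2/\varepsilon$ and $N=\sigma^2R^2/\varepsilon^2$, with $1\le N\ll\kappa$, so that SGD needs $O(\kappa)$ steps and full momentum $O(\sqrt\kappa+N)$. On convex quadratics in $d$ variables, the best dimension-free complexity of optimizers with $o(d)$ bits of state and bounded steps is $\Theta(\sqrt{\kappa N})$, and it is attained with no state at all. The lower bound allows arbitrary nonlinear use of the current gradient, arbitrary step sizes, and an error buffer of any size. Under relative noise of level $\omega$ it rises to $N^{1-\alpha}\kappa^\alpha$, where $\alpha=\pi/(2\pi-2\arctan\sqrt\omega)$. Conversely, $\frac12\log_2T+O(1)$ bits per parameter recover the optimal rate over $T$ steps.

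## 1 Introduction

Momentum costs one extra copy of the model, and many optimizers try to keep its benefits at a fraction of that cost. They store a factored or low-rank summary of past gradients (Shazeer and Stern, 2018; Zhao et al., 2024; Robert et al., 2025). The available guarantees usually deteriorate with the compression ratio, which is $p/r$ for rank $r$ on a $p\times p$ matrix.

Moayedikia (2026) asks whether this ratio has to appear. That paper removes it from the bound on the error buffer, but the resulting rate has an additive floor. Yang et al. (2026) pass the discarded part of the gradient directly to the weights and obtain the nonconvex rate $T^{-1/4}$. Plain SGD has that rate too, so it does not show that the stored summary contributes anything. The question must be asked where momentum provably helps.

The basic such setting is smooth convex stochastic optimization. There momentum reduces the number of steps from $O(\kappa+N)$ to the optimal $O(\sqrt\kappa+N)$ (Lan, 2012). We determine how much of this gain survives compression. For $1\le N\ll\kappa$, the dimension-free step counts on convex quadratics are as follows.

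| optimizer | steps | at $N=\sqrt\kappa$ |
|---|---|---|
| constant-step SGD | $O(\kappa)$ | $\kappa$ |
| no state, long steps (Theorem 4.5) | $O(\sqrt{\kappa N})$ | $\kappa^{3/4}$ |
| **any state of $o(d)$ bits (Corollary 5.1)** | $\Omega(\sqrt{\kappa N})$ | $\kappa^{3/4}$ |
| $O(d\log\kappa)$ bits (Theorem 4.6) | $O(\sqrt\kappa+N)$ | $\kappa^{1/2}$ |

In the worst case a sublinear state is therefore worth no more than an empty one. The main result, Theorem 4.1, is a trade-off that already applies at a large constant compression ratio. For $N\ge\sqrt\kappa$, a method with a rank-$r$ state can beat $\sqrt{\kappa N}$ only if its low-rank updates have total length $\Omega(R\sqrt{p/r})$. Full momentum needs total length $O(R\log\kappa)$.

The proof has two parts. First, we place the objective in a random subspace about which a small state can say very little. Inside that subspace every update is then nearly a multiple of the current gradient. Second, we bound all sequences of scalar steps at once. Noise forces the method to do the work of about $N$ long steps, and a suitable spectrum charges $(\kappa/N)^\alpha$ steps for each of them.

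Two restrictions should be kept in mind. The bounds are high-dimensional, requiring $d$ to be at least $\kappa^3$ up to logarithms. They also need noise: with exact gradients, Chebyshev step sizes accelerate quadratics without any state.

## 2 Setting

### 2.1 The optimizer

**Assumption 2.1 (Problem).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and has a minimiser $x^\star$ with $\|x_0-x^\star\|\le R$. At step $t$ the oracle returns $g_t$ such that, conditionally on the past,
$$\mathbb E g_t=\nabla f(x_t),\qquad \mathbb E\|g_t-\nabla f(x_t)\|^2\le\sigma^2+\omega\|\nabla f(x_t)\|^2 .$$

This is the noise model of the error-feedback framework of Stich and Karimireddy (2020). The case $\omega=0$ is bounded variance, and $\sigma=0$ is the strong growth condition.

**Definition 2.2 (Optimizer with $S$ bits of state).** The iterates satisfy
$$x_{t+1}=x_t-h_tg_t+s_t\,\Phi_t(g_t,m_t). \tag{1}$$
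The measurable maps $\Phi_t$ take $\mathbb R^d\times\{0,1\}^S$ into the unit ball. They may depend on the problem parameters and on a random seed, but not on $f$. The scalars $h_t,s_t\in\mathbb R$ and the state $m_t\in\{0,1\}^S$ are arbitrary measurable functions of the seed, of $g_0,\dots,g_t$, and of $f$ itself.

The optimizer has *range* $B\ge1$ if always $\|x_t-x_0\|\le BR$. Its *travel* is $P_T=\sum_{t<T}|s_t|$.

Every update computed from the current gradient and $S$ stored bits has the form (1). The definition is more generous than that, since it does not restrict how $m_t$ is produced. In particular, the state may be extracted from a full-size error buffer.

The travel does not charge for the term $h_tg_t$. The range enters Theorem 4.1 only through its logarithm, and can be imposed by halting a run that would violate it.

### 2.2 Notation

Norms are Euclidean, or Frobenius for matrices. A point is $\varepsilon$-optimal if $f(x)-f^\star\le\varepsilon$. We write $h^+=\max\{h,0\}$ and
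$$\kappa=\frac{LR^2}{\varepsilon},\qquad N=\max\Big\{1,\frac{\sigma^2R^2}{\varepsilon^2}\Big\},\qquad \alpha=\alpha(\omega)=\frac{\pi}{2(\pi-\arctan\sqrt\omega)} .$$
Thus $\alpha(0)=\frac12$, $\alpha(1)=\frac23$, and $\alpha\to1$ as $\omega\to\infty$.

The positive constants $c,C$ depend only on $\omega$ and may change from line to line. In proofs we change units so that $L=R=1$ and $x_0=0$, which gives $\varepsilon=1/\kappa$.

### 2.3 Relation to existing schemes

The table places familiar schemes in the model. It assumes a $p\times p$ weight matrix, $b$-bit words and no decoupled weight decay.

| scheme | $S$ |
|---|---|
| SGD with any step-size rule or line search | $0$ |
| sign or orthogonalised gradient, without momentum | $0$ |
| Adafactor without momentum (Shazeer and Stern, 2018) | $O(bp)$ |
| GaLore (Zhao et al., 2024), LDAdam (Robert et al., 2025) | $O(bpr)$ |
| compressed momentum with error feedback (Moayedikia, 2026) | $O(bpr)$ |
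| projected momentum with residual correction (Yang et al., 2026) | $O(bpr)$ |
| top-$k$ with error feedback (Stich et al., 2018) | $O(k(b+\log p))$ |
| full momentum | $bp^2$ |

Corollary 5.2 removes the word length for low-rank updates.

## 3 Structure of a compressed update

### 3.1 Collapse to a scalar step

Suppose $f$ depends on $x$ only through $U^\top x$, so that gradients have the form $U\gamma$. The first lemma says that an optimizer which sees $U\gamma$ can find no other direction in the range of $U$.

**Lemma 3.1 (Collapse).** Let $2\le k<d$, and let $U$ be uniform among $d\times k$ matrices with orthonormal columns. Let $\gamma\in\mathbb R^k$ be a random vector whose conditional law given $U$ has density at most $D$. Let $\Phi^1,\dots,\Phi^J$ be fixed measurable maps from $\mathbb R^d$ to its unit ball. Then
$$\mathbb P\Big(\|\gamma\|\le\Gamma,\ \ \max_i\operatorname{dist}\big(U^\top\Phi^i(U\gamma),\mathbb R\gamma\big)>\theta\Big)\le JD(2\Gamma)^k\,2^{k/2}e^{-\theta^2(d-1)/4}.$$

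*Proof.* Fix $i$ and a deterministic $z\ne0$. The distance from $U^\top\Phi^i(Uz)$ to $\mathbb Rz$ is the length of the projection of $\Phi^i(Uz)$ onto $U(z^\perp)$. Given $Uz$, this is a uniform $(k-1)$-dimensional subspace of $(Uz)^\perp$. The squared distance is therefore stochastically dominated by $Z\sim\mathrm{Beta}(\frac{k-1}2,\frac{d-k}2)$. Its moments satisfy
$$\mathbb EZ^j=\prod_{l<j}\frac{k-1+2l}{d-1+2l}\le\frac{\mathbb E(\chi^2_{k-1})^j}{(d-1)^j},$$
so $\mathbb Ee^{(d-1)Z/4}\le2^{k/2}$. By Markov's inequality the distance exceeds $\theta$ with probability at most $2^{k/2}e^{-\theta^2(d-1)/4}$.

For the random vector $\gamma$, bound its conditional density by $D$, integrate this estimate over $\|z\|\le\Gamma$, and sum over $i$. ∎

The lemma allows $\gamma$ to depend on $U$. This matters because an optimizer could try to write information into the weights and read it back from a later gradient. The density bound limits what can be passed along in this way.

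### 3.2 A spectrum that charges for long steps

Consider an eigenspace of curvature $\lambda$ with relative noise $\omega$. A step $h$ multiplies the root-mean-square error there by $e^{\psi(h\lambda)}$, where
$$\psi(s)=\tfrac12\log\big((1-s)^2+\omega s^2\big)=\log\big|1-s(1+i\sqrt\omega)\big| .$$
For scalar steps, unbiased noise thus acts like a rotation of the spectrum through the angle $\arctan\sqrt\omega$. The exponent $\alpha$ is determined by this angle.

**Lemma 3.2 (Spectral law).** There is $c_0\in(0,1]$, depending only on $\omega$, with the following property. For every $a\in(0,\frac14]$ there is a probability measure $w$ with positive density on $[a,1]$ such that $\int\lambda\,dw\le Ca^\alpha$ and
$$\int\psi(h\lambda)\,dw(\lambda)\ \ge\ c_0\min\{ah,1\}-Ca^\alpha\qquad\text{for all }h\ge0 .$$

The proof is in Appendix A. For small $a$, a step of length $1/a$ raises the average log-error by a constant, while no step lowers it by more than $Ca^\alpha$. We need a version with finitely many eigenvalues.

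**Lemma 3.3 (Discretisation).** Let $a=\lambda_0<\dots<\lambda_n=1$ divide $[a,1]$ into $n$ cells of equal $w$-mass. Then $\sum_j\lambda_j\le Cna^\alpha+1$. For each $h\ge0$ there is an index $j_h$ with
$$\frac1n\sum_{j\ne j_h}\psi(h\lambda_j)\ \ge\ \int\psi(h\lambda)\,dw .$$

*Proof.* The first claim follows by comparing $\lambda$ on each cell with the left endpoint. For the second, let $j_h$ minimise $\psi(h\lambda_j)$. The function $\lambda\mapsto\psi(h\lambda)$ is quasiconvex. On a cell to the left of $\lambda_{j_h}$ it is therefore at most its value at the left endpoint, and on a cell to the right at most its value at the right endpoint. These $n$ endpoints are exactly the nodes other than $\lambda_{j_h}$. ∎

## 4 The lower bound

### 4.1 Main result

**Theorem 4.1 (Steps, state and travel).** For each $\omega\ge0$ there are $c,C>0$ such that the following holds. Let $\sigma>0$ and $N\le c\kappa$. Put
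$$T_*=cN^{1-\alpha}\kappa^\alpha,\qquad \ell=\log\frac{B\kappa LR}{\sigma},\qquad \bar S=S+\kappa^3\ell^3,$$
and let $d\ge C\bar S$. For every optimizer with $S$ bits of state and range $B$, there are a convex quadratic and a Gaussian oracle satisfying Assumption 2.1 on which, with probability at least $9/10$,
$$T\le T_*\ \text{ and }\ f(x_T)-f^\star\le\varepsilon\quad\Longrightarrow\quad P_T\ \ge\ c\,\min\Big\{R,\frac{\sigma T_*}{L}\Big\}\sqrt{\frac d{\bar S}} . \tag{2}$$
The implication holds simultaneously for all $T$.

If $N\ge\sqrt\kappa$, then $\sigma T_*/L\ge cRN/\sqrt\kappa\ge cR$, so the bound in (2) is of order $R\sqrt{d/\bar S}$. For $\omega=0$ the noise in the instance is independent and identically distributed across steps.

### 4.2 The instance

Set
$$a=2^{13}\varepsilon N/c_0,\qquad n=\lceil\kappa\ell\rceil,\qquad q=\lceil C\kappa^2\ell\rceil,\qquad k=(n+2)q .$$
Since $N\le c\kappa$, we have $\varepsilon N\le a\le\frac14$, $\varepsilon\le\frac1{16}$, $\sigma\le1$ and $\ell\ge\log\kappa$. Also $k\le C\kappa^3\ell^2$, so $k<d$.

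Split $\mathbb R^k$ into $n+2$ blocks of dimension $q$, indicated by superscripts. The *stiff* blocks $j=0,\dots,n$ have the curvatures $\lambda_j$ of Lemma 3.3. The *slow* block $j=\circ$ has curvature $\lambda_\circ=16\varepsilon$.

Fix a unit vector $b\in\mathbb R^k$ with $\|b^\circ\|^2=\frac12$ and $\|b^j\|^2=\frac1{2(n+1)}$ on each stiff block. With $U$ uniform, define
$$y=U^\top x-b,\qquad f(x)=\tfrac12\sum_j\lambda_j\|y^j\|^2 .$$
Then $f$ is $1$-smooth, $f^\star=0$, and $Ub$ is a minimiser of norm one.

The oracle returns $g=U\gamma$, where $\gamma^j=\lambda_jy^j+\xi^j$ and the $\xi^j\sim\mathcal N(0,\frac{v_j}qI_q)$ are drawn independently. With $\Lambda=\sum_{j=0}^n\lambda_j$, the variances are
$$v_\circ=\frac{\sigma^2}2,\qquad v_j=\nu_j+\omega\lambda_j^2\|y^j\|^2,\qquad \nu_j=\frac{\sigma^2\lambda_j}{2\Lambda}\qquad(0\le j\le n).$$
They sum to at most $\sigma^2+\omega\|\nabla f(x)\|^2$, so Assumption 2.1 holds.

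**Lemma 4.2 (A typical run).** Let $\theta=C\sqrt{\bar S/d}$. With probability at least $9/10$ over $U$, the seed and the noise, the following hold for all $t<\kappa$.

(a) There are $\hat h_t\in\mathbb R$ and $e_t\in\mathbb R^k$ with $y_{t+1}=y_t-\hat h_t\gamma_t+e_t$ and $\|e_t\|\le\theta|s_t|$.

(b) For every block $j$ and every real $h$,
$$\|y_t^j-h\gamma_t^j\|^2\ \ge\ (1-2\varepsilon)\big[(1-h\lambda_j)^2\|y_t^j\|^2+h^2v_j\big].$$

The proof is in Appendix A. Part (b) holds for all $h$ at once, so the steps may depend on the current noise and may be negative. The rest of the argument is deterministic.

### 4.3 Two potentials

Work on the event of Lemma 4.2. Suppose $T\le\kappa$ and $f(x_T)\le\varepsilon$, and put
$$W=\sum_{t<T}\min\{a\hat h_t^+,1\},\qquad E=\sum_{t<T}\|e_t\|\le\theta P_T .$$
The sum $W$ counts steps longer than $1/a$ and gives proportional credit to shorter ones.

**Lemma 4.3 (The slow block needs long steps).** $W\ge\frac N{128}\big(\frac38-\varepsilon T-2E\big)$.

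*Proof.* Let $u_t=\min\{\|y_t^\circ\|^2,\frac12\}$. Then $u_0=\frac12$, and $u_T\le\frac18$ because $f\ge8\varepsilon\|y^\circ\|^2$.

Fix $t$, write $h=\hat h_t$, and let $Q=(1-16\varepsilon h)^2u_t+h^2\sigma^2/2$. We have
$$u_t-Q\le16\varepsilon h^+-\tfrac12(h^+)^2\sigma^2\le128\,\varepsilon^2/\sigma^2,$$
and also $u_t-Q\le\frac12$. Since $a\ge\varepsilon N$, it follows that
$$u_t-Q\le\min\Big\{16\varepsilon h^+,\frac{128}N\Big\}\le\frac{128}N\min\{ah^+,1\}.$$

By Lemma 4.2(b), $\|y_t^\circ-h\gamma_t^\circ\|^2\ge(1-2\varepsilon)Q$. The map $z\mapsto\min\{\|z\|^2,\frac12\}$ is $2$-Lipschitz, so
$$u_{t+1}\ge\min\{Q,\tfrac12\}-\varepsilon-2\|e_t\|\ge u_t-\frac{128}N\min\{ah^+,1\}-\varepsilon-2\|e_t\| .$$
Summing over $t<T$ gives the claim. ∎

**Lemma 4.4 (The stiff blocks charge for them).** $c_0W\le4\varepsilon/a+Ca^\alpha(T+E/\sigma)$.

*Proof.* For $0\le j\le n$ define
$$\rho_j^2=\frac{\nu_j}{(1+\omega)\lambda_j^2},\qquad A_t^j=\big(\|y_t^j\|^2+\rho_j^2\big)^{1/2},\qquad \Psi_t=\frac1n\sum_{j=0}^n\log A_t^j .$$

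*One block.* Write $h=\hat h_t$. If $h\ge0$, then $e^{2\psi(h\lambda_j)}\rho_j^2\le\rho_j^2+h^2\nu_j$. If $h<0$, then $(1-h\lambda_j)^2\ge1$. In both cases Lemma 4.2(b) gives
$$\|y_t^j-h\gamma_t^j\|^2+\rho_j^2\ \ge\ (1-2\varepsilon)\,e^{2\psi(h^+\lambda_j)}(A_t^j)^2 .$$
The square root of the left side is at most $A_{t+1}^j+\|e_t^j\|\le A_{t+1}^j(1+\|e_t^j\|/\rho_j)$. Hence
$$\log A_{t+1}^j-\log A_t^j\ \ge\ \psi(h^+\lambda_j)-2\varepsilon-\|e_t^j\|/\rho_j . \tag{3}$$

*All blocks.* Use (3) for every index except the one omitted by Lemma 3.3 at $h^+$. For that index use
$$\log A_{t+1}^j-\log A_t^j\ge\log(\rho_j/A_t^j)\ge-C\ell,$$
which holds because $\|y_t\|\le B+1$ and $\rho_j^2\ge\sigma^2/(2(1+\omega)(n+1))$.

Note that $\ell/n\le\varepsilon\le a^\alpha$, so $\Lambda\le Cna^\alpha$ by Lemma 3.3. By Cauchy–Schwarz,
$$\sum_j\frac{\|e_t^j\|}{\rho_j}\le\|e_t\|\Big(\sum_j\rho_j^{-2}\Big)^{1/2}=\sqrt{2(1+\omega)}\,\frac{\Lambda\|e_t\|}\sigma\le Cna^\alpha\frac{\|e_t\|}\sigma .$$
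Lemmas 3.2 and 3.3 now yield
$$\Psi_{t+1}-\Psi_t\ \ge\ c_0\min\{a\hat h_t^+,1\}-Ca^\alpha\big(1+\|e_t\|/\sigma\big). \tag{4}$$

*The endpoint.* Since $(A_T^j/A_0^j)^2\le1+\|y_T^j\|^2/\|b^j\|^2$, we have $\log(A_T^j/A_0^j)\le(n+1)\|y_T^j\|^2$. Every stiff curvature is at least $a$, so $f(x_T)\le\varepsilon$ implies $\sum_{j=0}^n\|y_T^j\|^2\le2\varepsilon/a$. Thus $\Psi_T-\Psi_0\le4\varepsilon/a$. Summing (4) completes the proof. ∎

*Proof of Theorem 4.1.* Take $c\le\frac18$, so that $\varepsilon T_*\le\frac18$. On the event of Lemma 4.2, let $T\le T_*$ and $f(x_T)\le\varepsilon$.

Suppose $E\le\frac1{16}$. Then Lemma 4.3 gives $W\ge N/1024$. Our choice of $a$ gives $4\varepsilon/a\le c_0N/2048$, so Lemma 4.4 implies
$$T+\frac E\sigma\ \ge\ \frac{c_0N}{2048\,Ca^\alpha}=c'N^{1-\alpha}\kappa^\alpha ,$$
with $c'$ depending only on $\omega$. If $c\le c'/2$, this forces $E\ge\sigma T_*$.

In every case, therefore, $\theta P_T\ge E\ge\min\{\frac1{16},\sigma T_*\}$, which is (2) for $c$ small enough. The probability is at least $9/10$ on average over $U$, and hence for some fixed $U$. ∎

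### 4.4 Tightness

Two upper bounds complete the comparison. Both are built from known methods, credited in §6, and are proved in Appendix A. The first matches $T_*$ under bounded variance.

**Theorem 4.5 (No state).** Let $\omega=0$ and $N\le c\kappa$. There is an optimizer with $S=0$, $s_t\equiv0$ and range $2^\kappa$ that stops within $C\sqrt{\kappa N}$ steps. On every quadratic satisfying Assumption 2.1, its final iterate is $\varepsilon$-optimal with probability at least $9/10$.

The second shows that the size of the state is the obstruction in Definition 2.2.

**Theorem 4.6 (Dense state).** Let $T=\lceil C(\sqrt\kappa+N)\rceil$. There is an optimizer with range $C$, travel at most $CR\log T$, and
$$S\le d\big(\tfrac12\log_2T+C\big),$$
for which $x_T$ is $\varepsilon$-optimal with probability at least $9/10$ on every problem satisfying Assumption 2.1. It computes each state from the previous state and the current gradient, and keeps no error buffer.

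## 5 Consequences for compressed optimizers

### 5.1 Dimension-free rates

Fix $L,R,\sigma,\varepsilon$. Call $T$ *attainable with sublinear state* if there are a number $B$ and optimizers, one for each $d$, with two properties. They have range $B$, $|s_t|\le BR$ and $S=o(d)$. On every quadratic problem they reach an $\varepsilon$-optimal iterate within $T$ steps with probability at least $9/10$.

**Corollary 5.1 (The dimension-free complexity).** Let $\sigma\ge\varepsilon/R$ and $N\le c\kappa$. Suppose an optimizer has range $B$, satisfies $|s_t|\le BR$, and
$$d\ge CB^2\kappa^2\bar S .$$
Then on some quadratic problem, with probability at least $9/10$, no iterate up to time $T_*$ is $\varepsilon$-optimal. In particular, for $\omega=0$ the least $T$ attainable with sublinear state is
$$\Theta\big(\sqrt{\kappa N}\big)=\Theta\big(\sigma\sqrt L\,R^2\,\varepsilon^{-3/2}\big).$$

*Proof.* Since $T_*\le\kappa$ and $\sigma/L\ge R/\kappa$, the bound in (2) is at least $cRT_*\kappa^{-1}\sqrt{d/\bar S}$. For $C$ large this exceeds $BRT_*$, whereas $P_T\le BRT_*$. If $S=o(d)$, the hypothesis on $d$ holds for all large $d$. Theorem 4.5 gives the upper bound. ∎

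In terms of error, compression introduces a term $(L\sigma^2R^4/T^2)^{1/3}$ that is absent from the optimal rate $LR^2/T^2+\sigma R/\sqrt T$.

This also determines the critical batch size, the largest batch that preserves the optimal sample complexity. Fix $L$, $R$ and the variance of one sample. With $m$ samples the optimal accuracy is $\varepsilon\asymp m^{-1/2}$, so $\kappa\asymp m^{1/2}$. A batch of size $b$ gives $N\asymp m/b$, and it preserves the sample complexity if $O(N)$ steps suffice.

Full momentum meets this requirement up to $b\asymp m^{3/4}$. With sublinear state it forces $\sqrt{\kappa N}=O(N)$, that is, $b=O(m^{1/2})$. This is the critical batch size of constant-step SGD.

### 5.2 Low-rank momentum in exact arithmetic

**Corollary 5.2 (The ratio $p/r$ must appear).** Let $X_t\in\mathbb R^{p\times p}$ have range $B$ and satisfy
$$X_{t+1}=X_t-h_tG_t+V_t,\qquad\operatorname{rank}V_t\le r,$$
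where $h_t$ and $V_t$ are arbitrary functions of a seed, of $G_0,\dots,G_t$ and of $f$. Let $\sigma>0$, $N\le c\kappa$, $p\ge Cr$ and $pr\ge\kappa^3\ell^3$. Then on some quadratic problem, with probability at least $9/10$, every $\varepsilon$-optimal $X_T$ with $T\le T_*$ satisfies
$$\sum_{t<T}\|V_t\|\ \ge\ c\,\min\Big\{R,\frac{\sigma T_*}L\Big\}\sqrt{\frac pr}.$$

*Proof.* The unit-norm matrices of rank at most $r$ contain a $\frac14$-net of size at most $36^{(2p+1)r}$ (Candès and Plan, 2011, Lemma 3.1). Take its elements as constant maps in Lemma 3.1, so that $\bar S\le Cpr$ and $d=p^2$. The proof of Lemma 4.2 shows that the seminorm $V\mapsto\operatorname{dist}(U^\top V,\mathbb R\gamma_t)$ is at most $\theta$ on the whole net.

Let $\theta'$ be its supremum over all unit-norm matrices of rank at most $r$. Each such matrix is a net point plus two matrices of rank at most $r$ and norm at most $\frac14$. Hence $\theta'\le\theta+\theta'/2$, and Lemma 4.2(a) holds with $\|e_t\|\le2\theta\|V_t\|$. The form of the update is used nowhere else. ∎

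The recursion of Moayedikia (2026) is the case $h_t=0$, for any momentum coefficient and any feedback decay. Allowing $h_t\ne0$ covers methods that apply the gradient residual directly.

The order $\sqrt{p/r}$ cannot be improved at this level of generality. A rule that knows $f$ can split the singular value decomposition of $X^\star-X_0$ into $\lceil p/r\rceil$ pieces, of total length at most $R\sqrt{\lceil p/r\rceil}$.

### 5.3 Purely relative noise

**Corollary 5.3 (Strong growth).** Let $\sigma=0$, $\omega>0$ and $\beta<\alpha(\omega)$, and let the constants depend also on $\beta$. Let $\kappa\ge C$ and $d\ge CB^2\kappa^2\big(S+\kappa^3\log^3(B\kappa)\big)$. Then every optimizer with $S$ bits of state, range $B$ and $|s_t|\le BR$ needs more than $c\kappa^\beta$ steps on some quadratic problem, with probability at least $9/10$.

*Proof.* Choose $\omega'\in[0,\omega)$ with $\alpha(\omega')\ge\beta$. Take the instance of §4.2 with noise levels $\omega'$ and $\sigma'^2=\min\{1,\omega-\omega'\}\varepsilon^2$. Here $N=1$ and $\sigma'\ge c\varepsilon$, so the proof of Corollary 5.1 applies.

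Every block has curvature at least $\varepsilon$, so $\|\nabla f\|^2\ge2\varepsilon f$. Wherever $f>\varepsilon$, the variance is therefore at most $\omega\|\nabla f\|^2$. At all other points, let the oracle return the exact gradient. The new oracle satisfies Assumption 2.1 with $\sigma=0$, and the run is unchanged up to its first $\varepsilon$-optimal iterate. ∎

Dense momentum needs $O(\sqrt\kappa)$ steps for every fixed $\omega$. Any positive level of relative noise thus produces a polynomial gap. As $\omega$ grows, the exponent for sublinear state approaches that of plain SGD.

## 6 Related work

The error-feedback analyses of Stich et al. (2018) and Stich and Karimireddy (2020), and the low-rank analyses of Robert et al. (2025), Moayedikia (2026) and Yang et al. (2026), give upper bounds for particular schemes. Our results are consistent with them and limit what any such analysis can deliver. We know of no earlier lower bound that separates sublinear optimizer state from full momentum in smooth convex optimization.

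Memory lower bounds in optimization have mainly concerned a different scale. Sharan et al. (2019), Marsden et al. (2022) and Menart et al. (2026) show that superlinear memory is needed to match least-squares or cutting-plane methods. Both SGD and momentum use near-linear memory, so those bounds do not distinguish between them. Hiding an instance by a random rotation is standard (Woodworth and Srebro, 2016), as is taking a union bound over memory states.

Acceleration by step sizes alone goes back to Young (1953) for quadratics. The ordering used in Theorem 4.5 is that of Lebedev and Finogenov (1971), whose stability under noise is analysed by Agarwal et al. (2021). Altschuler and Parrilo (2025) obtain partial acceleration for general convex functions. Ma and Chen (2026) and Ye and Liu (2026) prove lower bounds for predetermined steps with exact gradients. The recent preprint arXiv:2612.50733 concerns the sample cost of long steps. We have not compared our bounds with it in detail, and we claim no priority for the special case of predetermined scalar steps.

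Lemma 3.2 belongs to the potential theory of polynomial iterations (Driscoll et al., 1998). The number $1/\alpha$ is the exponent in Markov's inequality at a corner (Szegő, 1925). Azizian et al. (2020) use complex spectra in a related way to study acceleration in games.

The rate in Theorem 4.6 is due to Lan (2012) under bounded variance, and to Vaswani et al. (2019) under relative noise. We add only the rounding of the state. Cotter et al. (2011) proved that acceleration permits larger batches, and Zhang et al. (2019) study this effect in a noisy quadratic model.

## 7 Conclusion

An optimizer with bounded steps cannot combine a sublinear state, a dimension-free guarantee and the optimal stochastic rate. On quadratics with bounded variance, the first two allow exactly the complexity $\Theta(\sqrt{\kappa N})$, which needs no state. A dense momentum with logarithmically many bits per parameter recovers the optimal rate.

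Several questions remain open. We have matched the lower bound only for quadratics with $\omega=0$. For bounded steps the necessary state is linear in $d$, but the number of bits per parameter is located only between $c/(B\kappa)^2$ and $O(\log\kappa)$. Finally, the direction $\Phi_t$ sees the weights only through the gradient and the state. Some such restriction is necessary, since exact real weights could hold a momentum vector in their trailing digits, but ours also leaves out decoupled weight decay.

## References

- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
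- E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- A. Cotter, O. Shamir, N. Srebro, K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. NeurIPS, 2011.
- T. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- V. Lebedev, S. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, 1971.
- J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827, 2026.
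- A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463, 2026.
- T. Robert, M. Safaryan, I.-V. Modoranu, D. Alistarh. LDAdam: Adaptive optimization from low-dimensional gradient statistics. ICLR, 2025.
- *The sample cost of long gradient steps.* arXiv:2612.50733.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- N. Shazeer, M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. ICML, 2018.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- S. Stich, S. P. Karimireddy. The error-feedback framework. *JMLR*, 2020.
- G. Szegő. Über einen Satz von A. Markoff. *Math. Z.*, 1925.
- S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
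- S. Yang et al. Memory-efficient subspace optimization with residual correction. arXiv:2610.19844, 2026.
- Y. Ye, K. Liu. Improved gradient descent lower bounds beyond Nesterov. arXiv:2609.02855, 2026.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.
- G. Zhang et al. Which algorithmic choices matter at which batch sizes? NeurIPS, 2019.
- J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.

## Appendix A Proofs

### Proof of Lemma 3.2

We use the classical Mellin integral
$$\int_0^\infty\log(1+zs)\,s^{-\alpha-1}ds=\frac{\pi z^\alpha}{\alpha\sin\pi\alpha}\qquad(0<\alpha<1,\ |\arg z|<\pi).$$
Its real part extends to negative $z$ by dominated convergence. Take $z=-(1+i\sqrt\omega)$. Then $\alpha|\arg z|=\pi/2$, so taking real parts gives
$$\int_0^\infty\psi(s)\,s^{-\alpha-1}ds=0. \tag{5}$$

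Define $K(u)=u^\alpha\int_u^\infty\psi(s)s^{-\alpha-1}ds$. The function $\psi$ is negative on $(0,\frac2{1+\omega})$ and positive beyond, so (5) implies $K(u)>0$ for all $u>0$.

As $u\to0$, (5) and $\psi(s)\sim-s$ give $K(u)\sim u/(1-\alpha)$. As $u\to\infty$, $K(u)\sim\alpha^{-1}\log u$. By continuity there are $c_1,C_1>0$ with
$$c_1\log(1+u)\le K(u)\le C_1\log(1+u).$$
A change of variables now gives
$$\int_a^1\psi(h\lambda)\lambda^{-\alpha-1}d\lambda=a^{-\alpha}K(ah)-K(h)\ \ge\ c_1a^{-\alpha}\log(1+ah)-C_1\log(1+h).$$

We cancel the last term by adding mass near $\lambda=1$. The function $h\mapsto\int_{1/2}^1\psi(h\lambda)d\lambda-\frac12\log(1+h)$ is continuous on $[0,\infty)$ and has a finite limit at infinity, so it is bounded below. The density $\tilde w(\lambda)=\lambda^{-\alpha-1}+2C_1\mathbf 1\{\lambda\ge\frac12\}$ on $[a,1]$ therefore satisfies
$$\int\psi(h\lambda)\tilde w(\lambda)\,d\lambda\ge c_1a^{-\alpha}\log(1+ah)-C,\qquad \int\lambda\,\tilde w(\lambda)\,d\lambda\le C .$$
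Its total mass lies between $ca^{-\alpha}$ and $Ca^{-\alpha}$. Normalising, and using $\log(1+u)\ge\frac12\min\{u,1\}$, proves the lemma. ∎

### Proof of Lemma 4.2

Condition on $U$, the seed and the past. By Gaussian and chi-squared tail bounds, the inequalities
$$\big|\|\xi_t^j\|^2-v_j\big|\le\varepsilon v_j,\qquad|\langle\xi_t^j,y_t^j\rangle|\le\varepsilon\sqrt{v_j}\,\|y_t^j\| \tag{6}$$
fail with probability at most $4e^{-q\varepsilon^2/8}$. There are $O(\kappa^2\ell)$ pairs $(t,j)$. If the constant in $q$ is large enough, (6) holds for all of them with probability at least $19/20$.

To obtain (b), expand $\|(1-h\lambda_j)y_t^j-h\xi_t^j\|^2$. By (6), the cross term is at most $\varepsilon[(1-h\lambda_j)^2\|y_t^j\|^2+h^2v_j]$ in absolute value, and $\|\xi_t^j\|^2\ge(1-\varepsilon)v_j$.

For (a), note that (6) and $\|y_t\|\le B+1$ imply $\|\gamma_t\|\le\Gamma:=CB$. Given $U$, the seed and the past, $\gamma_t$ has independent Gaussian coordinates, each of variance at least
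$$\frac{\sigma^2a}{2(n+1)q}\ge e^{-C\ell}.$$
Its density is thus at most $D=e^{Ck\ell}$, and this bound survives averaging over the past.

Apply Lemma 3.1, conditionally on the seed, to the $2^S$ maps $\Phi_t(\cdot,m)$. Summed over $t<\kappa$, the failure probability is at most
$$\lceil\kappa\rceil\,2^S\,e^{Ck\ell}\,e^{-\theta^2(d-1)/4}.$$
Since $k\ell\le C\kappa^3\ell^3$, this is below $1/20$ when the constant in $\theta$ is large enough.

Outside the two failure events, $U^\top\Phi_t(g_t,m)$ is within $\theta$ of a multiple of $\gamma_t$, for every $m$ and every $t<\kappa$. Multiplying (1) by $U^\top$ gives (a). ∎

### Proof of Theorem 4.5

*The schedule.* Write an eigenvalue $\lambda\in[0,1]$ of the Hessian as $1-\cos\varphi$, with $\varphi\in[0,\frac\pi2]$. For a power of two $q$ and $\vartheta\in(0,\pi)$, put
$$Q_{q,\vartheta}(\lambda)=\frac{\cos q\varphi-\cos\vartheta}{1-\cos\vartheta}.$$
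Then
$$Q_{1,\vartheta}=1-\frac\lambda{1-\cos\vartheta},\qquad Q_{2q,\vartheta}=Q_{q,\vartheta/2}\;Q_{q,\pi-\vartheta/2}.$$
Applying the left factor first, recursively, realises $Q_{q,\vartheta}$ as a product of $q$ factors $1-h\lambda$ with $h>0$. Each right factor has angle at least $\pi/2$, so it is bounded by $1$ in absolute value. The factors that follow any given step form a product of such right factors, and are therefore also bounded by $1$.

Call the schedule for $Q_{q,\pi/2}=\cos q\varphi$ *segment $q$*. Differentiating at $\lambda=0$ shows that its steps sum to $q^2$, so their squares sum to at most $q^4$.

For a power of two $n\ge2$, a *cycle* consists of the segments $n/2,n/4,\dots,1$, in this order. It has $n-1$ steps, and its polynomial is
$$F_n(\lambda)=\frac{\sin n\varphi}{n\sin\varphi}.$$
Since $\sin^2\varphi\ge\lambda$, we have $\lambda F_q^2\le q^{-2}$, and also $|F_q|\le1$. Moreover,
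$$F_n^2\le(1+n^2\lambda/2)^{-1}. \tag{7}$$
For $n\varphi<\pi$ this follows from $F_n^2\le\cos^2(n\varphi/2)\le(1+n^2\varphi^2/4)^{-1}$ and $\lambda\le\varphi^2/2$. Otherwise $X=n^2\sin^2\varphi\ge4$, and $F_n^2\le1/X\le(1+X/2)^{-1}$.

*The error.* Run a number of cycles chosen uniformly from $\{1,\dots,J\}$. By (7), $\lambda\sum_{i=1}^JF_n^{2i}\le2/n^2$.

Consider a step in segment $q$. The remaining factors of its cycle have product at most $|F_q|$ in absolute value, and
$$\lambda F_q^2\sum_{i=0}^JF_n^{2i}\le q^{-2}+2n^{-2}\le2q^{-2}.$$
The noise vectors are martingale differences, so cross terms vanish in expectation. At the final iterate,
$$2\,\mathbb E(f-f^\star)\le\frac1J\Big(\frac2{n^2}+J\sigma^2\sum_q q^4\cdot2q^{-2}\Big)\le\frac2{Jn^2}+\sigma^2n^2 .$$

Let $n$ be the largest power of two with $n^2\le\kappa/(20N)$, and let $J=\lceil40\kappa/n^2\rceil$. Then $\mathbb E(f-f^\star)\le\varepsilon/20$, so the final iterate is $\varepsilon$-optimal with probability at least $19/20$. The number of steps is at most $Jn\le C\sqrt{\kappa N}$.

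*The range.* Any product of consecutive factors contains at most $2n$ factors outside complete cycles, each bounded by $\kappa$. Also $\sigma^2\sum_th_t^2\le\sigma^2Jn^4\le C$. Hence $\mathbb E\|x_t-x^\star\|^2\le C\kappa^{4\sqrt\kappa}$. Since $\kappa\ge1/c$ is large, Markov's inequality and a union bound show that the run leaves the ball of radius $2^\kappa$ with probability at most $1/20$. ∎

### Proof of Theorem 4.6

*The method.* Set
$$\beta=\min\Big\{\frac1{(1+\omega)^2},\frac1{2\sigma T^{3/2}}\Big\},\quad\eta=(1+\omega)\beta,\quad a_t=\frac{\beta(t+1)}2,\quad A_t=\frac{\beta t(t+1)}4 .$$
Let $\tau_t=a_t/A_{t+1}=2/(t+2)$ for $t<T$, and let $\tau_T=0$. Let $\mathcal Q$ be unbiased coordinatewise rounding to the grid $(dT)^{-1/2}\mathbb Z^d$. Starting from $M_0=0$, iterate
$$M_{t+1}=\mathcal Q\big((1-\tau_t)M_t-(a_t-\eta)g_t\big),\qquad x_{t+1}=x_t-\eta g_t+\tau_{t+1}M_{t+1}.$$

Define $y_t=x_t-\tau_tM_t$ and $z_t=y_t+M_t$. Then $x_T=y_T$ and
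$$x_t=(1-\tau_t)y_t+\tau_tz_t,\qquad y_{t+1}=x_t-\eta g_t,\qquad z_{t+1}=z_t-a_tg_t+r_t .$$
Given the past and $g_t$, the rounding error $r_t$ is centred, with $\mathbb E\|r_t\|^2\le1/(4T)$ and $\|r_t\|\le1$.

*The error.* Write $\nabla_t=\nabla f(x_t)$, and let $\mathbb E_t$ denote expectation given the past. Smoothness and $(1+\omega)\eta\le1$ give
$$\mathbb E_tf(y_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla_t\|^2+\tfrac12\eta^2\sigma^2 .$$
Convexity gives
$$A_{t+1}(f(x_t)-f^\star)-A_t(f(y_t)-f^\star)\le a_t\langle\nabla_t,z_t-x^\star\rangle .$$
Expanding the square gives
$$\mathbb E_t\tfrac12\|z_{t+1}-x^\star\|^2\le\tfrac12\|z_t-x^\star\|^2-a_t\langle\nabla_t,z_t-x^\star\rangle+\tfrac{a_t^2}2\big((1+\omega)\|\nabla_t\|^2+\sigma^2\big)+\tfrac1{8T}.$$

Let $\mathcal V_t=A_t(f(y_t)-f^\star)+\frac12\|z_t-x^\star\|^2$. Because $a_t^2\le\beta A_{t+1}$ and $\eta^2\le\beta$, the three inequalities combine to
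$$\mathbb E_t\mathcal V_{t+1}\le\mathcal V_t+\beta A_T\sigma^2+\frac1{8T}\le\mathcal V_t+\frac1{4T}.$$
Thus $\mathcal V_t+(T-t)/(4T)$ is a nonnegative supermartingale that starts at no more than $\frac34$. By the maximal inequality, $\mathcal V_t\le8$ for all $t\le T$ with probability at least $9/10$. On this event,
$$f(x_T)-f^\star\le\frac8{A_T}\le32\Big(\frac{(1+\omega)^2}{T^2}+\frac{2\sigma}{\sqrt T}\Big)\le\varepsilon .$$

*The state.* On the same event $\|z_t-x^\star\|\le4$. Hence $\|a_tg_t\|\le9$ and $\|\eta g_t\|\le18(1+\omega)\tau_t$. Induction on
$$y_{t+1}=(1-\tau_t)y_t+\tau_tz_t-\eta g_t$$
gives $\|y_t-x^\star\|\le4+18(1+\omega)$. So $\|M_t\|\le C$ and $\|x_t\|\le C$ for all $t\le T$, and we halt any run that would violate these bounds.

The travel is then at most $C\sum_t\tau_t\le C\log T$. By a volume comparison, the ball of radius $C$ contains at most $(C\sqrt T)^d$ grid points. The state $M_t$ therefore fits in $d(\frac12\log_2T+C)$ bits. ∎
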